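# A decomposition procedure for convex programs with Õ(m + √(mν)) approximate Newton steps per subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems whose blocks are compact sets with self-concordant barriers of average parameter ν. The blocks are linked either by m linear complicating constraints or, under a complete recourse assumption, by m complicating variables. We give a deterministic decomposition procedure that never solves a subproblem to optimality and never forms a Schur complement. Started from approximate analytic centres, it reaches accuracy ε with O((m + √(mν))Λ²) approximate Newton steps and O(√(mν)Λ²) Hessian factorizations per block on average. Here Λ is logarithmic in 1/ε and in the size and scale of the problem, and violations of complicating constraints are measured by a penalty. The standard bounds for Lagrangian relaxation and for Schur complement methods involve at least m√ν linear systems per block. No restriction is placed on the strength of the coupling.

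## 1. Introduction

Large optimization models are often assembled from blocks that interact through a limited number of constraints or variables. Decomposition methods keep the blocks apart and let a coordinator reconcile them. Their cost is usually bounded by the number of coordination iterations multiplied by the cost of a subproblem. This paper shows that the total work can be made much smaller than that product.

Let m be the number of links, and suppose that each block has a self-concordant barrier with parameter ν. A path-following method solves one block in Õ(√ν) Newton steps [14], where Õ hides logarithmic factors. The schemes descended from Dantzig and Wolfe [7] and Benders [2] solve every block at each point proposed by the coordinator. With an optimal cutting plane method [18] there are Õ(m) such points, which gives Õ(m√ν) Newton steps per block. Warm starts and early termination reduce this effort in practice [9].

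A second family follows the central path of the whole problem and uses the structure in the linear algebra [3, 11, 17, 20]. Each iteration forms a Schur complement of order m, at the price of m linear systems per block. The product m√ν appears again.

Conejo, Nogales and Prieto [6] proposed to take a single Newton step in each subproblem between multiplier updates. They proved local convergence, also for nonconvex problems, when a spectral radius that measures the coupling is less than one. Otherwise they correct the direction with GMRES, and their rank estimate allows on the order of m corrections per direction. The coupling restriction has since been removed for a related method [16]. These results are local. They leave open whether the single-step idea can lower the worst-case cost of decomposition.

We show that it can for convex problems. We consider the two patterns studied in [6].

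- **Complicating constraints.** With $b\in\mathbb R^m$,
$$\text{minimize } \sum_{j=1}^N c_j^Tx_j\quad\text{subject to}\quad \sum_{j=1}^N A_jx_j=b,\quad x_j\in X_j. \tag{1}$$
- **Complicating variables.** With a box $Y\subset\mathbb R^m$,
$$\text{minimize } \sum_{j=1}^N c_j^Tx_j\quad\text{subject to}\quad y\in Y,\quad (y,x_j)\in Z_j. \tag{2}$$

The sets $X_j$ and $Z_j$ are compact and convex, with arbitrary self-concordant barriers. Nonlinear convex terms can be moved into them through epigraph variables. We assume exact arithmetic and given approximate analytic centres. For (2) we also require every block to be feasible for all y in a box twice as large as Y.

Theorems 1 and 2 show that Õ(m + √(mν)) approximate Newton steps and Õ(√(mν)) factorizations per block suffice on average. The number of blocks enters only through a logarithm. Measured in factorizations, the whole computation costs as much as the usual bound for solving each block Õ(√m) times. When ν ≤ m, a block takes a bounded average number of steps per coordination iteration.

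The closest bound known to us is due to Vladu [19]. He minimizes a linear function over a convex set in $\mathbb R^m$ with $\tilde O(\sqrt{m\vartheta})$ gradients of a *strongly* self-concordant barrier of parameter ϑ. That hypothesis is a real restriction: to meet it, he multiplies the semidefinite barrier by √m. We need only ordinary self-concordance, and our bound involves the average of the block parameters rather than their sum.

Section 2 explains the idea. Section 3 gives the algorithm and its analysis for both patterns. Section 4 compares the bounds, and Section 5 concludes.

## 2. Lagrangian relaxation with interrupted multiplier updates

This section is motivation only. Let f be the negative of the dual function of (1), smoothed by a barrier with parameter ν. Halving the duality gap amounts to approximately minimizing f from a point whose value is O(ν) above the minimum.

Suppose that the current multiplier is y and that a cutting plane method proposes v. Put $\psi(\alpha)=f(y+\alpha(v-y))$. The number of Newton steps needed to carry the subproblem solutions along this segment is proportional to $\int\sqrt{\psi''}$. Travelling all the way to v may cost as much as a cold start.

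We stop instead when the rate of descent $s=-\psi'$ has fallen to 1. The tangent plane at the stopping point is at most one unit lower at v, so it still provides a cut through v. By the Cauchy–Schwarz inequality,
$$\int\sqrt{-s'}\ \le\ \Big(\int s\Big)^{1/2}\Big(\int\frac{-s'}{s}\Big)^{1/2}\le\ \sqrt{\Delta\,\ln s(0)},$$
where Δ is the decrease obtained in f. The decreases add up to O(ν). Hence K segments have total length Õ(√(Kν)), and K = Õ(m) segments suffice.

The ingredients have precedents. Bubeck and Lee [5] replace the query point of a localization method by the outcome of a line search, and in–out separation [1] is related. Square-root bounds for the length of central paths appear in [15, 8]. We also borrow null steps from bundle methods and lazy refactorization from Karmarkar [10]. What is new is their use to amortize the work of the subproblems over all the cuts, in a form that needs no exact evaluation of f.

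## 3. Proposed algorithm

We begin with (1). Write $X=\prod_jX_j$, $Ax=\sum_jA_jx_j$ and $c^Tx=\sum_jc_j^Tx_j$. For R > 0 let $Y=[-R,R]^m$, and define
$$L(x,y)=c^Tx+y^T(Ax-b),\qquad q(y)=\min_{x\in X}L(x,y),$$
$$P(x)=\max_{y\in Y}L(x,y)=c^Tx+R\|Ax-b\|_1 .$$
We seek $\bar x\in X$ and $y\in Y$ such that
$$P(\bar x)-q(y)\le\varepsilon. \tag{3}$$
Suppose that (1) is feasible with optimal value $p^*$, and that $c^Tx$ varies by at most $M_0$ on X. Then (3) and $q(y)\le p^*$ give
$$c^T\bar x\le p^*+\varepsilon,\qquad \|A\bar x-b\|_1\le (M_0+\varepsilon)/R.$$
Our bounds depend logarithmically on R, so any feasibility tolerance can be met without a constraint qualification.

For a positive definite matrix H, let $\|h\|_H^2=h^THh$ and $(\|p\|_H^*)^2=p^TH^{-1}p$. A subscript x refers to the Hessian of the relevant barrier at x. We assume the following.

**A.1** Each $X_j$ is compact and convex, has nonempty interior, and has a self-concordant barrier $F_j$ with parameter $\nu_j\ge1$.

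**A.2** Interior points $x_j^0$ with $\|\nabla F_j(x_j^0)\|^*_{x_j^0}\le1/4$ are given.

**A.3** A number $M\ge\varepsilon$ is given such that L varies by at most M on X × Y.

Local linear equations are covered by working in the affine hull of $X_j$. A solve with a Hessian is then a solve with the KKT matrix of that block.

Fix weights $w_j>0$ with sum one. If block j performs an operation $n_j$ times, the *weighted number* of these operations is $\sum_jw_jn_j$. Equal weights give the average per block, and weights proportional to unit costs measure total work. Put
$$F=\sum_jw_jF_j,\qquad \nu=\sum_jw_j\nu_j,\qquad \Lambda=\ln\frac{4m\nu M}{w_{\min}\,\varepsilon},\qquad \delta=\frac1{200}\min\Big\{1,\sqrt{\nu/m}\Big\}.$$

We use three standard facts ([13, Sections 4.1–4.2], [14, Chapter 2]). Let x be interior to $X_j$.

**F.1** If $\theta=\|h\|_x<1$, then x + h is interior and
$$(1-\theta)^2\nabla^2F_j(x)\preceq\nabla^2F_j(x+h)\preceq(1-\theta)^{-2}\nabla^2F_j(x).$$

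**F.2** If $\theta=\|\nabla F_j(x)+p\|_x^*\le1/2$, then $p^Tx+F_j(x)$ exceeds its minimum by at most θ². After an exact Newton step the same norm is at most $(\theta/(1-\theta))^2$.

**F.3** We have $\|\nabla F_j(x)\|_x^*\le\sqrt{\nu_j}$, and $F_j((x+x')/2)\le F_j(x)+\nu_j\ln2$ for all $x'\in X_j$.

### 3.1. The inner iteration

Block j stores a point $x_j$ and a factorization of $H_j=\nabla^2F_j(\hat x_j)$ at a reference point $\hat x_j$. It is *centred* for a price p if
$$\|\nabla F_j(x_j)+p\|^*_{x_j}\le\delta/12.$$
A *step* for the price p adds to $x_j$ the approximate Newton direction
$$h=-H_j^{-1}(\nabla F_j(x_j)+p).$$
Factorizations are renewed by the following rule.

**C.1** After a step, if $\|x_j-\hat x_j\|_{H_j}>1/100$, set $\hat x_j=x_j$ and refactorize. Before each search (Figure 1), do the same with the threshold 1/200.

Every step will satisfy $\|h\|_{H_j}\le1.1\delta<1/100$. By F.1 it stays interior, and along it
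$$0.95\,H_j\preceq\nabla^2F_j\preceq1.05\,H_j. \tag{4}$$

**Lemma 1.** *Let block j be centred for p, let $\|p'-p\|^*_{H_j}\le\delta$, and let h be its step for p′. Then:*

1. *$\|h\|_{H_j}\le1.1\delta$, and the block is centred for p′ after the step.*
2. *Before the step, $p'^Tx_j+F_j(x_j)$ exceeds its minimum by at most 2δ². The step lowers it by at most 0.8δ².*
3. *If $\|p'-p\|^*_{H_j}=\delta$, then $(p'-p)^Th\le-0.9\delta^2$.*

*Proof.* We omit the index j. By (4), the residual $r=\nabla F(x)+p$ satisfies $\|r\|_H^*\le0.1\delta$. Since $h=-H^{-1}(r+p'-p)$, we have $\|h\|_H\le1.1\delta$. The new residual is
$$\int_0^1\big(\nabla^2F(x+\theta h)-H\big)h\,d\theta. \tag{5}$$
By (4), its dual norm at x + h is at most $0.055\delta/\sqrt{0.95}<\delta/12$. This proves part 1.

By F.2, the excess in part 2 is at most $(1.1\delta)^2/0.95\le2\delta^2$. By Taylor's formula and (4), the decrease is at most $(1-0.475)\|h\|_H^2\le0.8\delta^2$.

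Finally, in part 3 we have $(p'-p)^Th=-\delta^2-(p'-p)^TH^{-1}r\le-0.9\delta^2$. ∎

For t > 0 define the convex function
$$f_t(y)=-\min_x\{tL(x,y)+F(x)\}.$$
The price of block j at y is $t(c_j+A_j^Ty)/w_j$, and we speak of steps and of centring "at y" accordingly. The current points $x_j$ define an affine *model* of $f_t$,
$$\ell(y')=-tL(x,y')-F(x).$$
The *state* consists of y and all the block data. If every block is centred at y, we call the state centred and call ℓ(y) its *value*.

The inner iteration searches from y along $u=v-y$. It uses the quantities
$$s=-\nabla\ell^Tu,\qquad \tau_j=\frac{\delta}{\|tA_j^Tu/w_j\|^*_{H_j}},$$
with $\tau_j=\infty$ if the denominator vanishes. Thus $\tau_j$ is the distance that block j can wait before its next step.

```
Given a state centred at y and a target v in Y
u ← v − y,  α ← 0,  α_j ← 0 for all j
Compute s and all τ_j
while s > 1 and min_j (α_j + τ_j) ≤ 1
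    Choose j attaining the minimum and set α ← α_j + τ_j
    Take one step in block j at y + αu
    α_j ← α, and update τ_j and s
end while
if s > 1 then α ← 1
Record the current x and the current model, called the cut
y⁺ ← y + αu, and take one step in every block at y⁺
```
**Fig. 1.** Inner iteration (one search)

Throughout the search $0\le\alpha-\alpha_j\le\tau_j$ for all j, and block j is centred at $y+\alpha_ju$. The following properties hold.

**S.1** We have $\ell\le f_t$ everywhere, and $f_t(y+\alpha u)\le\ell(y+\alpha u)+2\delta^2$.

**S.2** A step of block j has length at most 1.1δ and centres the block at y + αu. It raises ℓ(y + αu) by at most $0.8w_j\delta^2$.

**S.3** A step of block j inside the loop lowers s by at least $0.9w_j\delta^2/\tau_j$, where $\tau_j$ is taken before the step.

**S.4** The model varies by at most $V=4(tM+\nu+1)$ on Y.

Indeed, S.1 and S.2 follow from parts 1 and 2 of Lemma 1. A step inside the loop changes s by $tu^TA_jh=(w_j/\tau_j)(p'-p)^Th$, so part 3 gives S.3. Assumption A.3 gives S.4. The next two lemmas use only these four properties.

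**Lemma 2.** *A search terminates in a state centred at y⁺. Its cut satisfies*
$$\ell^{\rm cut}\le f_t,\qquad \ell^{\rm cut}(v)\ge f_t(y^+)-1-2\delta^2. \tag{6}$$
*Let Δ be the initial value of the state minus the final one, and let $\Delta_+=\max\{\Delta,0\}$. The weighted number of steps is*
$$O\big(1+\delta^{-1}\sqrt{\Delta_+\ln V}\big). \tag{7}$$

*Proof.* Steps inside the loop have $\tau_j\le1$. By S.3 each lowers s by at least $0.9w_{\min}\delta^2$, so the loop is finite. When the cut is recorded, either s ≤ 1 or α = 1. Hence
$$\ell^{\rm cut}(v)=\ell^{\rm cut}(y^+)-(1-\alpha)s\ge\ell^{\rm cut}(y^+)-1,$$
and S.1 gives (6).

Number by i the steps of the loop after which s still exceeds 1. This omits at most the last one. For step i, let $\beta_i$ be its position on the segment, $\omega_i$ the weight of its block, and $\sigma_i$ the waiting distance $\tau_j$ that ends at $\beta_i$. Let $s_i$ and $s_{i+1}$ be the values of s before and after it. Put
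$$D_i=s_i-s_{i+1},\qquad n=\sum_i\omega_i.$$
The weighted number of all steps is at most n + 2, and we may assume n > 0. By S.3,
$$0.9\,\delta^2\omega_i\le D_i\sigma_i. \tag{8}$$

Let α be the final position. Let s(β) be the slope in force at position β < α, and put $I=\int_0^\alpha s(\beta)\,d\beta$. The function s(β) is nonincreasing, and it exceeds the sum of the $D_i$ with $\beta_i>\beta$. Since $\sigma_i\le\beta_i$, (8) gives
$$0.9\,\delta^2n\le\sum_iD_i\beta_i\le I. \tag{9}$$

The value of the model at the current position falls by a total of I between steps. By S.2, the steps raise it by at most $0.8\delta^2(n+2)$. With (9) we obtain $\Delta\ge I/9-1.6\delta^2$, and so
$$I\le9\Delta+15\delta^2. \tag{10}$$
If Δ ≤ δ², then (9) and (10) give n = O(1).

Suppose that Δ > δ², so that I ≤ 24Δ. By monotonicity, $\sigma_is_i$ is at most the integral of s over $[\beta_i-\sigma_i,\beta_i]$. For a fixed block these intervals do not overlap. Therefore
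$$\sum_i\omega_i\sigma_is_i\le\sum_jw_jI=I.$$
Moreover, by S.4,
$$\sum_i\frac{D_i}{s_i}\le\sum_i\ln\frac{s_i}{s_{i+1}}\le\ln s_1\le\ln V.$$
Using (8) and the Cauchy–Schwarz inequality,
$$n\le\sum_i(\omega_i\sigma_is_i)^{1/2}\Big(\frac{D_i}{0.9\,\delta^2s_i}\Big)^{1/2}\le\Big(\frac{24\,\Delta\ln V}{0.9\,\delta^2}\Big)^{1/2}.$$
This proves (7). ∎

### 3.2. A globally convergent algorithm

The targets are chosen by Vaidya's cutting plane method [18], which we use in the following form. Given $0<\eta\le1/2$, it deterministically proposes at most $K=O(m\ln(m/\eta))$ points $v_k\in Y$, and receives a nonzero vector $a_k$ after each proposal. Whatever these vectors are, the set
$$\{y\in Y:\ a_k^T(y-v_k)<0\ \text{ for all }k\} \tag{11}$$
contains no ball of radius ηR. The method takes O(Km³) arithmetic operations. Any proposal outside Y is answered with a violated bound, without involving the blocks.

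```
y ← 0,  t ← δ w_min / M, and centre every block at y
repeat                                            (one phase)
    Start the cutting plane method on Y with η = 1/V
    for each proposal v_k
        Apply C.1 and save the state
        Search towards v_k, obtaining the cut ℓ_k, the recorded
            point x^k and the end point y^k
        Return a_k = ∇ℓ_k (any nonzero vector if ∇ℓ_k = 0)
        if the value has not decreased, restore the saved state
    end for
    if t ≥ 10ν/ε then stop
    Double t and centre every block again at the current y
end repeat
```
**Fig. 2.** Decomposition algorithm

The two centring operations are specified in the proof of Theorem 1.

**Lemma 3.** *Suppose that a phase starts from a state centred at y, with $f_t(y)-\min_Yf_t\le14\nu$. Then its searches take a weighted number of $O(\delta^{-1}\sqrt{m\nu}\,\ln(mV))$ steps. They end in a state centred at a point ŷ such that*
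$$\max_k\ell_k(y')\ge f_t(\hat y)-3\qquad\text{for all }y'\in Y. \tag{12}$$

*Proof.* Let $\Delta_k$ be the decrease in search k. Only searches with $\Delta_k>0$ are retained, so S.1 gives
$$\sum_k(\Delta_k)_+\le14\nu+2\delta^2.$$
By Lemma 2 and the Cauchy–Schwarz inequality, all the searches together, retained or not, take $O(K+\delta^{-1}\sqrt{K\nu\ln V})$ steps. The stated bound follows from $K=O(m\ln(mV))$ and $m\le\delta^{-1}\sqrt{m\nu}$.

Let y′ ∈ Y. The cube $y'+\eta(Y-y')$ lies in Y and contains a ball of radius ηR. It therefore contains a point y″ outside (11), and $\ell_k(y'')\ge\ell_k(v_k)$ for some k. By S.4 and (6),
$$\ell_k(y')\ge\ell_k(y'')-\eta V\ge f_t(y^k)-2-2\delta^2.$$
The final value is no larger than the value reached by search k. Hence S.1 gives $f_t(y^k)\ge f_t(\hat y)-2\delta^2$, and (12) follows. ∎

After the last phase, the coordinator solves one linear program. It finds convex weights $\pi_k$ that maximize $\min_{y\in Y}\sum_k\pi_k\ell_k(y)$. The output is $\bar x=\sum_k\pi_kx^k$ together with ŷ.

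**Theorem 1.** *Under A.1 to A.3, the algorithm in Figure 2 with rule C.1 returns a pair satisfying (3) after O(mΛ²) searches. The weighted number of steps is*
$$O\big((m+\sqrt{m\nu})\,\Lambda^2\big),$$
*and the weighted number of factorizations is*
$$O\big(\sqrt{m\nu}\,\Lambda^2\big).$$

*Proof.* **Centring.** By A.2 and F.2, O(Λ) exact Newton steps centre each block for the price 0. The Dikin ellipsoid at $x_j$ lies in $X_j$, so A.3 gives $\|c_j\|^*_{x_j}\le M/2$. The initial price $tc_j/w_j$ therefore has $H_j$-dual norm at most δ. By Lemma 1, one more step centres the block at y = 0.

To double t, block j repeatedly multiplies its price p by at most $1+\delta/(2\sqrt{\nu_j})$ and takes a step. A centred block has $\|p\|^*_{H_j}\le2\sqrt{\nu_j}$ by F.3 and (4), so Lemma 1 applies. This takes $O(\sqrt{\nu_j}/\delta)$ steps, and the weighted number is $O(\sqrt\nu/\delta)$.

**Accuracy.** We show by induction that every phase satisfies the hypothesis of Lemma 3. In the first phase tM ≤ 1, so S.1 and S.4 give
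$$f_t(0)-\min_Yf_t\le V+1\le13\nu.$$

Consider the end of any phase, and define $\bar x$ as above. By (12) and the minimax theorem, $\sum_k\pi_k\ell_k\ge f_t(\hat y)-3$ on Y. Convexity of F gives $\sum_k\pi_k\ell_k(y)\le-tL(\bar x,y)-F(\bar x)$. Minimizing over Y, we obtain
$$tP(\bar x)+F(\bar x)+f_t(\hat y)\le3. \tag{13}$$
Let x′ minimize L(·, ŷ) on X. Evaluating the definition of $f_t(\hat y)$ at $(\bar x+x')/2$ and using F.3,
$$-f_t(\hat y)\le\tfrac t2\big(P(\bar x)+q(\hat y)\big)+F(\bar x)+\nu\ln2.$$
Together with (13), this gives
$$t\big(P(\bar x)-q(\hat y)\big)\le6+2\nu\ln2\le8\nu. \tag{14}$$
In the last phase, (14) implies (3). In any other phase, note that
$$f_{2t}(\hat y)\le f_t(\hat y)-tq(\hat y),\qquad \min_Yf_{2t}\ge-2tP(\bar x)-F(\bar x).$$
By (13) and (14), $f_{2t}(\hat y)-\min_Yf_{2t}\le11\nu$. This completes the induction.

**Steps.** There are O(Λ) phases. In each of them $t\le20\nu/\varepsilon$, so $\ln(mV)=O(\Lambda)$. Lemma 3 and the centring estimates give O(mΛ²) searches and a weighted number of
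$$O\big(\delta^{-1}\sqrt{m\nu}\,\Lambda^2\big) \tag{15}$$
steps. This is the stated bound, since $\delta^{-1}\sqrt{m\nu}=200\max\{m,\sqrt{m\nu}\}$.

**Factorizations.** Fix a block and set aside the O(Λ) initial factorizations. Delete the rejected searches from its history. In what remains, C.1 forces the block to move more than 1/200 between consecutive factorizations.

Now consider a rejected search. It starts within 1/200 of the reference point, while the threshold during the search is 1/100. Each factorization in it is therefore preceded by a movement of more than 1/200 within that search, and these movements are disjoint.

Steps have length at most 1.1δ. Hence the number of factorizations is at most 220δ times the number of steps, and (15) gives the result. ∎

Each step needs one gradient and, counting the computation of $\tau_j$, O(1) solves with stored factors. Each search needs one broadcast and one summation of vectors in $\mathbb R^m$. All other messages within a search are scalars.

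### 3.3. The complicating variables case

For problem (2) let $Y=[-R,R]^m$, and replace A.1 to A.3 by the following.

**A.1′** Each $Z_j$ is compact and convex, has nonempty interior, and has a self-concordant barrier $F_j$ with parameter $\nu_j\ge1$. Its projection on the variables y contains 2Y.

**A.2′** Interior points $(0,x_j^0)$ are given that satisfy A.2 for the functions $F_j(0,\cdot)$.

**A.3′** A number M ≥ ε is given that bounds the sum over j of the variation of $c_j^Tx_j$ on $Z_j$.

The last part of A.1′ is a complete recourse condition. If it fails, one can give each block a private copy of y and penalize its distance to y. The theorem below then applies to the penalized problem.

Define
$$G_j(y,x_j)=tc_j^Tx_j/w_j+F_j(y,x_j),\qquad f_t(y)=\sum_jw_j\min_{x_j}G_j(y,x_j).$$
Block j now stores a point $z_j=(y_j,x_j)$ and a multiplier $g_j\in\mathbb R^m$. The matrix $H_j$ is the Hessian in all these variables at a reference point, and C.1 applies to $z_j$. The block is centred at $y_j$ if the residual
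$$r_j=\nabla G_j(z_j)-(g_j,0)$$
satisfies $\|r_j\|^*_{z_j}\le\delta/12$. A step at a point y′ finds h and $g_j^+$ from
$$h=(y'-y_j,\Delta x_j),\qquad \nabla G_j(z_j)+H_jh=(g_j^+,0), \tag{16}$$
and replaces $(z_j,g_j)$ by $(z_j+h,g_j^+)$. Only the part of $H_j$ that corresponds to $x_j$ has to be factorized. The model is
$$\ell(y')=\sum_jw_j\big[G_j(z_j)+g_j^T(y'-y_j)\big]-\delta^2.$$
For a search direction u, let $d_j=(u,\xi_j)$ be $H_j$-orthogonal to all vectors of the form (0, ξ), and put $\tau_j=\delta/\|d_j\|_{H_j}$.

**Theorem 2.** *Under A.1′ to A.3′, and with these definitions, the algorithm in Figure 2 ends at a feasible point of (2) whose objective is within ε of the optimal value $p^*$. The bounds of Theorem 1 on searches, steps and factorizations hold.*

*Proof.* We first verify S.1 to S.4, omitting the index j. Let the step move the block's copy of y by βu, with 0 ≤ β ≤ τ. Write $h=\beta d+e$, where e has no y-component. By (16),
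$$r+Hh=(g^+-g,0). \tag{17}$$
Multiplying by e gives $\|e\|_H^2=-r^Te$. Hence $\|e\|_H\le\|r\|_H^*\le0.1\delta$ and $\|h\|_H\le1.1\delta$. The new residual again has the form (5), so the block is centred after the step. The model at the new point rises by w times
$$G(z+h)-G(z)-\beta g^Tu\le r^Th+0.525\|h\|_H^2\le0.8\delta^2. \tag{18}$$
This proves S.2.

For β = τ, multiplying (17) by d gives
$$(g^+-g)^Tu=r^Td+\tau\|d\|_H^2\ge0.9\delta^2/\tau,$$
which is S.3.

Applying F.2 to $G(y',x)-g^Ty'$ in each block shows that $\ell\le f_t$ on $\mathbb R^m$. The points z + h in (18) show that $f_t\le\ell+2\delta^2$ at the current position. This proves S.1.

Let y ∈ Y be the current position and let $y'\in y+\frac12Y$. Then y′ is the midpoint of y and a point of 2Y. By A.1′, A.3′ and F.3,
$$f_t(y')\le f_t(y)+tM+\nu\ln2.$$
With S.1 this gives $\frac R2\|\nabla\ell\|_1\le tM+\nu+1$, which is S.4. Lemmas 2 and 3 therefore apply.

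For the initial centring, take exact Newton steps on $F_j(0,\cdot)$. Then choose $g_j$ to minimize $\|r_j\|^*_{z_j}$ at t = 0. This minimum equals the Newton decrement of $F_j(0,\cdot)$. Passing to the initial t changes $r_j$ by at most δ in the $H_j$-dual norm. The same is true of multiplying both t and $g_j$ by at most $1+\delta/(2\sqrt{\nu_j})$. In either case a step with β = 0 has length at most 1.1δ and restores centring. The costs are those in Theorem 1, and the first phase again starts with a gap of at most 13ν.

At the end of a phase all copies $y_j$ equal ŷ, so (ŷ, x) is feasible. Put
$$\Phi=\sum_jw_jG_j(z_j)=\ell(\hat y)+\delta^2.$$
By S.1 and (12), $\Phi\le\min_Yf_t+4$. Applying F.3 at the midpoint of (ŷ, x) and an optimal solution gives
$$\min_Yf_t\le\Phi-\tfrac t2(c^Tx-p^*)+\nu\ln2.$$
Hence $t(c^Tx-p^*)\le10\nu$, which gives accuracy ε in the last phase. In any other phase,
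$$f_{2t}(\hat y)\le\Phi+tc^Tx,\qquad \min_Yf_{2t}\ge\min_Yf_t+tp^*,$$
so the next phase starts with a gap of at most 14ν. The counts now follow as in Theorem 1. ∎

## 4. Comparison of the bounds

Table 1 lists the work per block for N blocks with a common parameter ν, omitting logarithmic factors.

**Table 1.** Worst-case upper bounds, averaged over the blocks

| Procedure | Factorizations | Linear solves |
|---|---|---|
| Cutting planes, subproblems solved by a barrier method | m√ν | m√ν |
| Path following with a Schur complement | √(Nν) | m√(Nν) |
| Figure 2 | √(mν) | m + √(mν) |

Against the first row, the procedure saves a factor √m in factorizations and a factor min{√m, √ν} in solves. The saving depends on interrupting the subproblems. A coordinator that sees only values and subgradients of a general convex function needs on the order of m ln(1/ε) evaluations [12].

Against the second row the gain is in solves. Partial updating [10] can reduce the dependence of that row on N, but every refreshed block still needs up to m solves. The Schur complement approach can use fewer factorizations than ours. It may therefore remain preferable when a factorization is much more expensive than a solve.

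The term m is natural. Solving one general positive definite system of order m to inverse polynomial accuracy requires m matrix–vector products, up to logarithmic factors [4]. For ν ≤ m, our whole computation uses Õ(m) solves per block, which is the order of the cost of forming a single Schur complement. We do not prove that the term √(mν) is necessary when ν > m.

## 5. Conclusions

For convex problems with self-concordant barriers, taking single approximate Newton steps in the subproblems lowers the known worst-case cost of decomposition by a polynomial factor, whatever the strength of the coupling. Stopping each multiplier update when its descent ends preserves the cut. It also lets one objective decrease, of size O(ν) per phase, pay for the movement of the subproblems over all the cuts.

Unlike the method of [6], the procedure uses a coordinator and does not cover nonconvex problems. We have not treated both kinds of coupling at once, and we report no computational results. Whether Õ(m + √ν) steps per block suffice for arbitrary barriers remains open.

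## References

1. W. Ben-Ameur and J. Neto. Acceleration of cutting-plane and column generation algorithms: applications to network design. *Networks*, 49:3–17, 2007.
2. J. F. Benders. Partitioning procedures for solving mixed-variables programming problems. *Numer. Math.*, 4:238–252, 1962.
3. J. R. Birge and L. Qi. Computing block-angular Karmarkar projections with applications to stochastic programming. *Management Science*, 34:1472–1479, 1988.
4. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020. arXiv:1911.02212.
5. S. Bubeck and Y. T. Lee. Black-box optimization with a politician. *ICML*, 2016.
6. A. J. Conejo, F. J. Nogales and F. J. Prieto. A decomposition procedure based on approximate Newton directions. *Math. Program.*, 93:495–515, 2002.
7. G. B. Dantzig and P. Wolfe. Decomposition principle for linear programs. *Operations Research*, 8:101–111, 1960.
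8. P. Dvurechensky and Yu. Nesterov. Global performance guarantees of second-order methods for unconstrained convex minimization. CORE Discussion Paper, 2018.
9. J. Gondzio and J.-Ph. Vial. Warm start and ε-subgradients in a cutting plane scheme for block-angular linear programs. *Comput. Optim. Appl.*, 14:17–36, 1999.
10. N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.
11. I. Necoara and J. A. K. Suykens. Interior-point Lagrangian decomposition method for separable convex optimization. *J. Optim. Theory Appl.*, 143:567–588, 2009.
12. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
13. Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
14. Yu. Nesterov and A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
15. Yu. Nesterov and A. Nemirovski. Primal central paths and Riemannian distances for convex sets. *Found. Comput. Math.*, 8:533–560, 2008.
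16. M. Pierer von Esch, A. Völz and K. Graichen. Enforcing convergence in sensitivity-based distributed programming via transformed primal-dual updates. arXiv:2509.15938, 2025.
17. Q. Tran Dinh, I. Necoara, C. Savorgnan and M. Diehl. An inexact perturbed path-following method for Lagrangian decomposition in large-scale separable convex optimization. *SIAM J. Optim.*, 23:95–125, 2013.
18. P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*, 73:291–341, 1996.
19. A. Vladu. Interior point methods with a gradient oracle. *STOC*, 2023. arXiv:2304.04550.
20. G. Zhao. A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs. *Math. Program.*, 90:507–536, 2001.
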